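# Convergence and complexity of reverse McCormick propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** Reverse McCormick propagation provides relaxations for branch-and-bound in the space of a few independent variables. It has been open when these relaxations converge and how the variables should be partitioned. Here, both questions are studied for twice continuously differentiable expression trees. Convergence is governed by a diagonal dominance condition on the occurrences of the variables. Near a feasible point where the condition holds, $k$ sweeps on a parameter box of width $w$ leave a gap of $O(w^2+\theta^k)$ with $\theta<1$. Where it fails by a margin, and no degeneracy is present, the iteration stalls. Consequently, apart from borderline and degenerate cases, relaxations that converge at all converge with second order. A single linear program, built from the transposed system, decides whether some partition with one independent variable per degree of freedom satisfies the condition, and finds one. Minimizing the number of independent variables is NP-hard. Finally, the number of nodes needed for tolerance $\varepsilon$ is bounded from above and, for all branching rules, from below. For a nondegenerate minimizer, an objective that contains every dependent variable, and logarithmically many sweeps per node, the optimal number is $\varepsilon^{-r/2}$ up to logarithmic factors, where $r$ is an explicit rank.

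**Keywords** Constraint propagation · McCormick relaxations · Reduced-space global optimization · Convergence order · Cluster problem

**Mathematics Subject Classification** 65G40 · 65K05 · 90C26 · 90C60

## 1 Introduction

Many nonconvex programs have a large number of variables but few degrees of freedom. Wechsung et al. [24] proposed to exploit this by splitting the variables into independent variables $p$ and dependent variables $z$, and by passing McCormick relaxations [15,20] forward and backward through the constraints. The outcome is a convex and a concave function of $p$ that enclose the set $X(p)$ of feasible $z$. Inserted into the objective, they give a lower bounding problem in $p$ alone, called (R1) in [24].

The method came without a convergence theory. Its authors found that it converged on some test problems and failed on others. They suggested that $X(p)$ must have at most one element, and noted that a convergence result was missing even for the underlying interval method [24, Sect. 9]. For the choice of partition they gave heuristics [24, Sect. 6.3]. This paper develops the missing theory.

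### 1.1 Review of convergence results

Forward–backward interval propagation [2,22] is also known as feasibility-based bounds tightening. For linear constraints its limit can be computed by linear programming [1], and its slow convergence is discussed in [6]. Goualard [11] interpreted propagation as a nonlinear Gauss–Seidel method.

For square linear systems, the role of diagonal dominance is classical. The interval Gauss–Seidel iteration contracts for H-matrices and can stall otherwise [18, Ch. 4]. Camion and Hoffman [7] characterized the matrices that become H-matrices after a row permutation, using inequalities of the kind that appear in Definition 2 below. Our criterion extends this condition, and no novelty is claimed for its square linear case.

Bompadre and Mitsos [5] established the convergence order of the forward McCormick rules. Estimates that are linear in the gap of the arguments and quadratic in the box width are used in [19]. Stuber et al. [21] and Cao and Khan [8] constructed and analyzed relaxations of implicit functions by other means, namely Newton-type iterations and convex subproblems.

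### 1.2 Connection to reduced-space optimization

Convergence order matters because first-order bounds can leave many boxes unfathomed near a minimizer [10,12,23]. Kannan and Barton [13] showed that reduced-space schemes may be of first order only, and demonstrated that constraint propagation can raise their order. These estimates of the cluster effect are sufficient conditions. They do not say how many nodes are unavoidable when boxes of arbitrary shape are allowed.

Selecting the variables to eliminate is usually treated as a combinatorial problem. Maximum explicit elimination is NP-complete [17], and Mullier et al. [16] extract diagonally dominant submatrices with a model that has a selection variable for each entry.

### 1.3 Outline

Section 2 describes the results, and Sect. 3 fixes the setting. Convergence is treated in Sect. 4, the partition in Sect. 5, and the number of nodes in Sect. 6. Examples and conclusions follow in Sects. 7 and 8.

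## 2 Description of the results

Propagation handles each occurrence of a variable as a separate unknown. To first order, an equation can narrow an occurrence only if the uncertainty contributed by that occurrence exceeds the sum of all other contributions. We call the set of independent variables *determining* if widths can be assigned so that every dependent variable has such an occurrence. Three conclusions are drawn from this notion.

*Convergence.* Consider a feasible point at which no dependent variable is at a bound, no inequality is active and no occurrence has a zero derivative. There, propagation is locally of second order if and only if the independent variables are determining (Theorem 1). Suppose such points are dense in the feasible set and no feasible point is a borderline case. Then convergence for each fixed $p$ implies uniform second-order convergence from the original box (Theorem 2). Single-valuedness of $X$ is not sufficient for convergence.

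*Partition.* With $n$ variables and $n_h$ equations there are $\binom{n}{n_h}$ square partitions. Given the derivatives at a point, or bounds for them on a box, one linear program in $n_h$ unknowns finds a determining partition among these or proves that there is none (Theorem 3).

*Nodes.* At a unique nondegenerate minimizer, Theorem 4 gives an upper bound for an explicit bisection rule. If no occurrence has a zero derivative there, it also gives a lower bound for every branching rule. The two exponents agree when every dependent variable occurs in the objective.

## 3 Preliminary definitions and results

Boxes are written in bold face. The width $\operatorname{wid}\boldsymbol y$ is the largest side length of $\boldsymbol y$, with $\operatorname{wid}\emptyset=0$, and $|\cdot|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Expression trees

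Let $\boldsymbol d\subset\mathbb R^n$ be a compact box with nonempty interior, and consider

$$f^*=\min\{f(y): y\in\boldsymbol d,\ G(y)\le0,\ H(y)=0\},\tag{1}$$

where $H$ has $n_h$ components. A set $P\subset\{1,\dots,n\}$ indexes the independent variables $p=y_P$. The other variables form $z$.

**Assumption 1** The objective and each constraint are given by an expression tree. Its leaves are variables, and its inner nodes are binary additions, binary multiplications and univariate functions. Each univariate function is injective or an even power. It is twice continuously differentiable near the interval that the natural interval extension on $\boldsymbol d$ assigns to its argument.

A directed acyclic graph is brought into this form by giving each shared subexpression a dependent variable and a defining equation. This preserves the number of degrees of freedom.

A leaf is called an *occurrence*. Write $j(o)$ for the index of the variable at $o$, $O_i$ for the set of occurrences in $H_i$, and $i(o)$ for the equation containing $o$. If each leaf receives its own argument, $H_i$ becomes a function $h_i(x)$ of $x=(x_o)_{o\in O_i}$. We call $x$ a *tuple from* a box $\boldsymbol y$ if $x_o\in\boldsymbol y_{j(o)}$ for all $o$, and a *solution tuple* if $h_i(x)=0$. Tuples for the objective, and solution tuples for inequalities, are defined in the same way.

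### 3.2 Sweeps

Every variable and every node carries a McCormick object. It consists of an interval that does not depend on $p$, the *bound*, and a subinterval, the *enclosure*. The endpoints of the enclosure are the values of the convex and concave relaxations at $p$.

Given $\boldsymbol y\subset\boldsymbol d$ and $p\in\boldsymbol y_P$, variable $j$ starts with bound $\boldsymbol y_j$. Its initial enclosure is $[p_j,p_j]$ if $j\in P$ and $\boldsymbol y_j$ otherwise. A *sweep* is one iteration of [24, Sect. 6.1]: the constraints are evaluated forward, the results are intersected with $[0,0]$ or $(-\infty,0]$, and the reverse rules are applied from the roots to the leaves. The step that intersects the result at one leaf into the object of its variable is called a *revision*.

**Assumption 2** The rules of [24, Sects. 3.3 and 5] are used in exact arithmetic. Univariate functions, their inverses and the reciprocal are relaxed by their envelopes. Elementary interval operations, forward and reverse, return the exact interval hull.

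Assumptions 1 and 2 hold throughout. Let $\mathscr R$, $\mathscr X$ and $\mathscr X'$ be the objects of a node, its child and the sibling of that child. The reverse rules replace $\mathscr X$ by

$$\mathscr X\cap(\mathscr R-\mathscr X'),\qquad \mathscr X\cap\Big(\mathscr R\times\frac1{\mathscr X'}\Big),\qquad \mathscr X\cap g^{-1}\big(\mathscr R\cap g(\mathscr X)\big).\tag{2}$$

These apply, respectively, to a sum, to a product in which the bound of $\mathscr X'$ excludes zero, and to a function $g$ that is injective on the bound of $\mathscr X$. Of the remaining reverse rules we only use validity: no elementary rule removes a solution of its elementary equation that lies in the current enclosures [24, Theorem 4, Lemmas 3 and 5–7].

Denote by $\boldsymbol b^k$ and $\boldsymbol e^k(p)$ the boxes formed by the bounds and enclosures of the variables after $k$ sweeps. Let $\phi^k(p)$ be the lower endpoint of the enclosure obtained by evaluating $f$ forward on these objects, with $\phi^k(p)=+\infty$ if $\boldsymbol e^k(p)=\emptyset$. The lower bound (R1) is $\inf_p\phi^k(p)$. See [25] for computations with empty objects.

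**Lemma 1**

(a) *A revision at $o$ retains the entry $x_o$ of every solution tuple from the current enclosures of the variables.*

(b) *The map $\boldsymbol y\mapsto\boldsymbol b^k$ is inclusion monotonic and commutes with intersections of decreasing sequences of boxes. If $\boldsymbol y_P=\{p\}$, then $\boldsymbol e^k(p)=\boldsymbol b^k$.*

*Proof* A tuple from the current enclosures was also a tuple from all earlier ones. By validity and induction over the steps of the sweep, the values it induces at the nodes are never removed. This proves (a).

Each elementary step replaces a bound by the hull of a projection of a compact solution set. Such a map is monotonic and commutes with decreasing intersections, and so does a finite composition of such maps. If enclosures and bounds agree before a step, validity and exactness of the hull show that they agree afterwards. □

### 3.3 Determining sets

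*Weights on a box* $\boldsymbol c\subset\boldsymbol d$ are numbers $a_o^-$ and $a_o^+$, one pair for each occurrence in $H$, such that

$$0\le a_o^-\le|\partial h_{i(o)}/\partial x_o|\le a_o^+$$

on all tuples from $\boldsymbol c$. The *weights at a point* $\bar y$ are $a_o^-=a_o^+=a_o$, where $a_o$ is this modulus at the tuple given by $\bar y$.

**Definition 1** A set $K\subset\{1,\dots,n\}$ is *determining* for given weights if there are $\omega\in\mathbb R^n_+$ with $\omega_K=0$ and, for each $j\notin K$, an occurrence $o_j$ of $y_j$ in $H$ such that

$$\sum_{o\in O_{i(o_j)}\setminus\{o_j\}}a_o^+\,\omega_{j(o)}<a_{o_j}^-\,\omega_j.\tag{3}$$

The occurrences $o_j$ are the *pivots*.

Two pivots cannot lie in the same equation, since each would exceed the other in (3). If the system is square in $z$ and no variable is repeated within an equation, $P$ is determining at $\bar y$ exactly when a row permutation of $\partial H/\partial z$ is an H-matrix.

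**Definition 2** A vector $u\in\mathbb R^n_+$ is *balanced* for point weights $a$ if

$$a_ou_{j(o)}\le\sum_{o'\in O_{i(o)}\setminus\{o\}}a_{o'}u_{j(o')}\quad\text{for every occurrence $o$ in $H$.}\tag{4}$$

The next alternative is familiar from Leontief systems and product families of nonnegative matrices (cf. [4,9]).

**Lemma 2** *Let $J$ be finite, and let $\mathcal B_j\subset\mathbb R^J_+$ be finite for each $j\in J$. Exactly one of the following holds:*

(A) *some nonzero $u\ge0$ satisfies $u_j\le b\cdot u$ for all $j\in J$ and $b\in\mathcal B_j$;*

(B) *there are $\omega>0$ and $b_j\in\mathcal B_j$ with $b_j\cdot\omega<\omega_j$ for all $j\in J$.*

*Case* (B) *holds if and only if the linear program*

$$\max\Big\{\sum_ju_j:\ u\ge0,\ u_j\le1+b\cdot u\ \ (j\in J,\ b\in\mathcal B_j)\Big\}$$

*is bounded. An optimal solution and its active constraints then provide $\omega$ and the $b_j$.*

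*Proof* Suppose both hold, and let $j$ maximize $t=u_j/\omega_j$. Then $u_j\le b_j\cdot u\le t\,b_j\cdot\omega<u_j$, which is impossible.

The program is feasible. If it is unbounded, a recession direction gives (A). Otherwise, let $\omega$ be optimal. For each $j$ some constraint with $b\in\mathcal B_j$ is active, because $\omega_j$ could otherwise be increased. This gives (B). □

Applying Lemma 2 to the inequalities (4) with $a_o>0$ shows that *$K$ is determining at a point if and only if no nonzero balanced vector vanishes on $K$.*

**Definition 3** Suppose $K$ is not determining at $\bar y$. It is *marginal* at $\bar y$ if it is determining for point weights arbitrarily close to those at $\bar y$, and *deficient* otherwise.

**Definition 4** A feasible point is *ordinary* if all dependent variables lie strictly between their bounds, $G<0$, and all weights $a_o$ are positive.

## 4 Convergence of reverse propagation

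**Definition 5** Propagation is *of second order on* a box $\boldsymbol c\subset\boldsymbol d$ if there are $C$ and $\theta\in(0,1)$ such that

$$\operatorname{wid}\boldsymbol b^k\le C(w+\theta^k),\qquad \operatorname{wid}\boldsymbol e^k(p)\le C(w^2+\theta^k)\tag{5}$$

for all boxes $\boldsymbol y\subset\boldsymbol c$, all $p\in\boldsymbol y_P$ and all $k$, where $w=\operatorname{wid}\boldsymbol y_P$.

Only the width of the independent variables enters (5), and $O(\log(1/w))$ sweeps give a gap of $O(w^2)$.

### 4.1 Contraction

**Lemma 3** *For each box $\boldsymbol c\subset\boldsymbol d$ there is a constant $C$ with the following property. Suppose the variables have enclosures $\boldsymbol e$ and bounds $\boldsymbol b\subset\boldsymbol c$ with $\operatorname{wid}\boldsymbol b\le W$.*

(a) *Every value in the forward enclosure of a node is within $CW^2$ of a value that the node takes on a tuple from $\boldsymbol e$.*

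(b) *Let $o\in O_i$, and suppose $\partial h_i/\partial x_o\ne0$ on all tuples from $\boldsymbol c$. After one sweep, every value in the enclosure of $y_{j(o)}$ is the entry $x_o$ of a tuple from $\boldsymbol e$ with $|h_i(x)|\le CW^2$.*

*Both statements hold with zero error if enclosures are replaced by bounds.*

*Proof* Disjoint subtrees have disjoint leaves. Hence the forward bound of a node is its exact range over the tuples from $\boldsymbol b$, and has width at most $CW$.

Consider one forward operation. For a sum, the new enclosure is the exact range over the enclosures of the arguments. For a product $xx'$, McCormick's affine estimators differ from $xx'$ by terms such as $(x-\underline x)(x'-\underline x')$, which are at most $CW^2$. The envelopes of a twice continuously differentiable function on an interval of width $CW$ are also within $CW^2$ of that function. Thus the new enclosure always lies within $CW^2$ of the range over the enclosures of the arguments. Since all operations are Lipschitz on the forward bounds, (a) follows by induction.

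In (b), $\partial h_i/\partial x_o$ is the product of the elementary derivatives along the path from the root to $o$. Therefore, on this path, the other factor of each product and the derivative of each univariate function are bounded away from zero. The rules (2) apply, and the reciprocals and inverses in them have bounded second derivatives. By the preceding estimate for one operation, each value retained at a child on the path satisfies its elementary equation up to $CW^2$. It does so with a retained value of the parent and, for a binary operation, a value in the forward enclosure of the sibling.

Start with a value retained at $o$ and choose such values up to the root, whose retained value is zero. Realize the values of the siblings by (a). By Lipschitz continuity, the resulting tuple satisfies $|h_i(x)|\le CW^2$. For bounds, every step of this argument is exact. □

**Proposition 1** *Let $K$ be determining for weights on $\boldsymbol c$. There are $C$ and $\theta\in(0,1)$ with the following property. Start from any objects whose bounds lie in $\boldsymbol c$. Suppose the variables in $K$ have bounds of width at most $w$ and enclosures of width at most $\eta$. Then, after $k$ sweeps, all bounds of variables have width at most $C(w+\theta^k)$, and their enclosures have width at most $C(\eta+w^2+\theta^k)$.*

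*In particular, propagation is of second order on $\boldsymbol c$ if $P$ is determining on $\boldsymbol c$.*

*Proof* Choose $\theta\in[1/2,1)$ so that each left side in (3) is at most $\theta$ times the right side. Let $\beta_k$ and $e_k$ be the largest widths of a bound and of an enclosure among the variables $j\notin K$, each divided by $\omega_j$.

Take two values in the enclosure of $y_j$ after sweep $k+1$, and extend both to tuples by Lemma 3(b) at the pivot $o_j$. By the mean value theorem, $a^-_{o_j}$ times their distance is at most

$$e_k\sum_{o\in O_{i(o_j)}\setminus\{o_j\}}a_o^+\omega_{j(o)}+C\eta+C(w+\beta_k)^2 .$$

The same argument applies to bounds, without the last term. Thus

$$\beta_{k+1}\le\theta\beta_k+Cw,\qquad e_{k+1}\le\theta e_k+C\big(\eta+(w+\beta_k)^2\big).$$

The first recursion gives $\beta_k\le C(w+\theta^k)$. Insert this into the second and use $\sum_{l<k}\theta^{k-1-l}\theta^{2l}\le\theta^{k-1}/(1-\theta)$. □

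These estimates carry over to the lower bounding problem.

**Lemma 4** *Let $\operatorname{wid}\boldsymbol b^{k-1}\le W$ and $\operatorname{wid}\boldsymbol e^{k-1}(p)\le e$. For every $y\in\boldsymbol e^k(p)$, the quantities $|H(y)|$, $G_l(y)$ and $f(y)-\phi^k(p)$ are at most $C(e+W^2)$, where $C$ depends only on problem* (1).

*Proof* Since $\boldsymbol e^k(p)\neq\emptyset$, the forward enclosure of $H_i$ in sweep $k$ contains zero, and that of $G_l$ contains a nonpositive number. The forward enclosure of $f$ contains $\phi^k(p)$. Now apply Lemma 3(a), noting that each tuple from $\boldsymbol e^{k-1}(p)$ is within $e$ of the tuple given by $y$. □

### 4.2 Stalling

For $u\ge0$, let $\boldsymbol q(y,s)=\prod_j[y_j-su_j,\ y_j+su_j]$. If $u$ is balanced, this box can only shrink slowly, even when its center is slightly infeasible.

**Lemma 5** *Let $\bar y$ be feasible with $G(\bar y)<0$ and positive weights, and let $u\ne0$ be balanced at $\bar y$. There are $\sigma_0,C_0>0$ with the following property. Let $|y-\bar y|\le\sigma$ and $0\le s\le\sigma\le\sigma_0$. Suppose each equation violated by $y$ contains a variable with $u_j>0$, and*

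$$s'=s-C_0\big(\sigma s+|H(y)|\big)\ge0 .$$

*If the enclosures contain $\boldsymbol q(y,s)$ before a revision, they contain $\boldsymbol q(y,s')$ after it.*

*Proof* We use Lemma 1(a). For small $\sigma_0$, all tuples from $\boldsymbol q(y,s)$ satisfy the inequality constraints. In an equation without variables from the support of $u$, the point $y$ gives the required solution tuple.

Let $o$ lie in any other equation $i$, and let $\beta$ be the right side of (4). Then $\beta\ge a_ou_{j(o)}$ and $\beta>0$. Fix $x_o$ with $|x_o-y_{j(o)}|\le s'u_{j(o)}$. For $\tau\in[-s,s]$ and $o'\ne o$, set $x_{o'}=y_{j(o')}\pm\tau u_{j(o')}$, using the sign of $\partial h_i/\partial x_{o'}$ at $\bar y$. The mean value theorem gives

$$|h_i(x)-\beta\tau|\le\beta s'+|H(y)|+C\sigma s .$$

For large $C_0$ the right side is at most $\beta s$. Hence $h_i(x)\le0$ at $\tau=-s$ and $h_i(x)\ge0$ at $\tau=s$, so some $\tau$ gives a solution tuple. □

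To obtain a box that does not shrink at all, the nonlinear terms must be absorbed. One cannot simply require strict inequality in (4), since an equation with two uncertain occurrences forces equality. The next lemma shows that such equations can be confined to a forest.

**Lemma 6** *Let all weights $a_o$ be positive and let $K$ be deficient. There is a balanced $u\ne0$ with $u_K=0$ such that:*

(i) *the equations with exactly two occurrences from the support of $u$, regarded as edges between the variables at these occurrences, form a forest;*

(ii) *in every other equation,* (4) *is strict at each occurrence from the support of $u$.*

*Proof* Enlarge $K$ to a maximal deficient set, and let $Z\neq\emptyset$ be its complement. Call a nonempty $J\subset Z$ *removable* if arbitrarily small changes to the weights of occurrences from $J$ can force every balanced vector that vanishes on $K$ to vanish on $J$, whatever the other weights are.

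No set is removable. To see this, suppose $J$ is removable and take any weights $a'$ near $a$. Replace the weights of the occurrences from $J$ by the changed ones. Since $K$ is deficient, the resulting weights admit a nonzero balanced vector vanishing on $K$. This vector vanishes on $J$, so it is also balanced for $a'$. Thus $K\cup J$ is deficient, contrary to maximality.

It follows that no equation has exactly one occurrence from $Z$. Call an equation *short* if it has exactly two such occurrences, and *long* if it has more. A short equation imposes $a_ou_{j(o)}=a_{o'}u_{j(o')}$. The short equations contain no cycle, where loops and parallel edges count as cycles. Otherwise a small change of one weight would make the product of the ratios around the cycle differ from one, and its variables would be removable.

The short equations therefore form a forest on $Z$. They are satisfied exactly when $u_j=\kappa_jU_{t(j)}$, where $t(j)$ is the tree containing $j$, the $\kappa_j>0$ are fixed, and $U\ge0$. For an occurrence $o$ from $Z$ in a long equation, (4) takes the form $U_{t(j(o))}\le b_o\cdot U$ with $0\ne b_o\ge0$. Apply Lemma 2 to the vectors $(1-\eta)b_o$, where $0<\eta<1$.

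Suppose (A) holds for some $\eta$. The resulting $u$ is balanced, and (4) is strict at each positive term of a long equation. Such an equation cannot have exactly two positive terms, since each would be smaller than the other. Hence (i) and (ii) hold.

Suppose instead that (B) holds for all $\eta$. Then one selection of an occurrence $o_t$ for each tree $t$ works along a sequence $\eta\to0$. The matrix $M$ with rows $b_{o_t}$ has spectral radius at most one. Take a strongly connected component $\mathcal J$ of its directed graph that has no outgoing arcs. The Perron–Frobenius theorem gives $\Omega>0$ on $\mathcal J$ with $b_{o_t}\cdot\Omega\le\Omega_t$ for $t\in\mathcal J$.

At $U=\Omega$, the equation of each such $o_t$ has at least three positive terms, and the term of $o_t$ is at least the sum of the others. These equations are therefore distinct. Increasing the weights of the $o_t$, $t\in\mathcal J$, now makes all the inequalities $b_{o_t}\cdot\Omega\le\Omega_t$ strict. By Lemma 2, the union of the trees in $\mathcal J$ is removable, a contradiction. □

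### 4.3 Local and global convergence

**Theorem 1** *Let $\bar y=(\bar z,\bar p)$ be feasible.*

(a) *If $P$ is determining at $\bar y$, propagation is of second order on a box that is a neighborhood of $\bar y$ relative to $\boldsymbol d$.*

(b) *Suppose $\bar y$ is ordinary and $P$ is not determining at $\bar y$. Let $\boldsymbol x$ be a box with $\bar z$ in its interior. There is $c>0$ such that, for all $k\ge1$ and all starting boxes $\boldsymbol x\times\boldsymbol p\subset\boldsymbol d$ with $\bar p\in\boldsymbol p$,*

$$\operatorname{wid}\boldsymbol e^k(\bar p)\ge\begin{cases}c/k&\text{if $P$ is marginal at $\bar y$},\\ c&\text{if $P$ is deficient at $\bar y$}.\end{cases}$$

*Proof* The strict inequalities (3) persist for weights on a small box, so (a) follows from Proposition 1.

For (b), take a balanced $u\ne0$ with $u_P=0$. The initial enclosures contain $\boldsymbol q(\bar y,s_0)$ for some positive $s_0\le\min\{\sigma_0,1/(2C_0)\}$. By Lemma 5 with $\sigma=s$, they contain $\boldsymbol q(\bar y,s_l)$ after $l$ revisions, where $s_{l+1}=s_l-C_0s_l^2$. Since $1/s_{l+1}\le1/s_l+2C_0$ and each sweep has a fixed number of revisions, the width is at least $c/k$.

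If $P$ is deficient, take $u$ from Lemma 6. Consider an edge of its forest, joining $j$ and $l$. With all other variables fixed at $\bar y$, the equation defines a local $C^2$ diffeomorphism $y_j\mapsto y_l$. Its derivative at $\bar y_j$ has modulus $u_l/u_j$.

Choose a root $j$ in each tree, assign it the interval $\bar y_j+su_j[-1,1]$, and transport this interval along the edges by the diffeomorphisms. Fix the variables outside the support of $u$ at $\bar y$. The resulting box $\boldsymbol r(s)$ has endpoints $\bar y_j\pm su_j+O(s^2)$.

For small $s$, every value of every occurrence in $\boldsymbol r(s)$ extends to a solution tuple from $\boldsymbol r(s)$. For occurrences outside the support, use $\bar y$. For forest edges, this holds by construction. For the remaining occurrences in equations, (4) is strict, so the intermediate value argument of Lemma 5 has a margin of order $s$ against errors of order $s^2$. The inequality constraints hold on all tuples. By Lemma 1(a), no revision removes any part of $\boldsymbol r(s)$. □

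*Remark 1* Part (b) uses only Lemma 1(a). It therefore applies to every valid contractor that examines one constraint at a time, if each variable of a constraint is counted as a single occurrence.

*Remark 2* A logarithmic number of sweeps is needed in general. Suppose $\bar y$ is ordinary and some nonempty set $Z$ of dependent variables does not have exactly one occurrence in any equation. Repeat the proof of Lemma 5 with $y=\bar y$ and the indicator vector of $Z$. It shows that a revision reduces $s$ by at most a constant factor. The gap thus decays at most geometrically in $k$.

Write $\boldsymbol d=\boldsymbol x^0\times\boldsymbol p^0$. The least that can be asked of a method that never branches on $z$ is that the gap close when $p$ is fixed. This turns out to be enough.

**Theorem 2** *Suppose the ordinary points are dense in the feasible set and $P$ is not marginal at any feasible point. The following are equivalent:*

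(a) *for each $p\in\boldsymbol p^0$, the iteration started on $\boldsymbol x^0\times\{p\}$ satisfies $\operatorname{wid}\boldsymbol e^k(p)\to0$;*

(b) *propagation is of second order on all of $\boldsymbol d$.*

*If they hold, $P$ is determining at every feasible point.*

*Proof* Setting $w=0$ in (5) shows that (b) implies (a).

Assume (a). By Theorem 1(b), $P$ is not deficient at an ordinary point, so it is determining there. The weights at any feasible point are limits of weights at ordinary points. Hence $P$ is nowhere deficient on the feasible set, and is determining at every feasible point.

Fix $\bar p$. By (a) and Lemma 1(b), the nested boxes $\boldsymbol b^k$ generated from $\boldsymbol x^0\times\{\bar p\}$ either become empty or shrink to a point $\bar y$. In the second case $\bar y$ is feasible, since the forward bounds of the constraints always meet their permitted ranges. Let $\boldsymbol c$ then be the neighborhood from Theorem 1(a). In either case there is $k_0$ such that $\boldsymbol b^{k_0}$ is empty or lies in the interior of $\boldsymbol c$ relative to $\boldsymbol d$.

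By Lemma 1(b) and compactness, the same holds for every starting box whose independent variables lie in some neighborhood of $\bar p$. For these boxes, Proposition 1 applies from sweep $k_0$ onward. Finitely many such neighborhoods cover $\boldsymbol p^0$, and every parameter box of width less than some $w_0>0$ lies in one of them. This gives (5) for $w<w_0$ and all sufficiently large $k$, uniformly. Enlarging $C$ covers the remaining cases. □

## 5 Choosing the partition

In (3), each variable chooses an equation, so the dependent variables must be known in advance. After transposition, each equation chooses a variable, and all partitions can be searched at once.

Given rational weights at a point or on a box, consider the linear program

$$\begin{aligned}\max_{\mu\in\mathbb R^{n_h}_+}\quad&\sum_i\mu_i\\ \text{s.t.}\quad&\mu_{i(o)}\le1+\frac1{a_o^-}\sum_{o'\ne o:\ j(o')=j(o)}a_{o'}^+\,\mu_{i(o')}\quad\text{for all $o$ with }a_o^->0.\end{aligned}\tag{6}$$

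Here $o$ and $o'$ range over the occurrences in $H$.

**Theorem 3** *Every determining set has at least $n-n_h$ elements.*

(a) *A determining set with $n-n_h$ elements exists if and only if* (6) *is bounded. In that case, choose in each equation an occurrence whose constraint is active at an optimal solution. The variables at these occurrences are distinct, and the remaining variables form a determining set.*

(b) *For fixed $q$, the existence of a determining set with $n-n_h+q$ elements can be decided in polynomial time. If $q$ is part of the input, the problem is NP-complete, even for nonsingular linear systems with coefficients $0$ and $\pm1$.*

*Proof* The first statement holds because pivots lie in distinct equations.

(a) Consider occurrences $o_i\in O_i$, $i=1,\dots,n_h$, with $a^-_{o_i}>0$ and with distinct variables. Define

$$\Delta=\operatorname{diag}(a^-_{o_i}),\qquad M_{il}=\sum_{o\in O_i\setminus\{o_l\}:\ j(o)=j(o_l)}a_o^+ .$$

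These occurrences are the pivots of a determining set exactly when $M\omega<\Delta\omega$ has a positive solution. For a nonnegative matrix this is equivalent to $\rho(\Delta^{-1}M)<1$, where $\rho$ is the spectral radius [3, Ch. 6]. Since $\Delta^{-1}M^{\mathsf T}$ is similar to $(\Delta^{-1}M)^{\mathsf T}$, it is also equivalent to the existence of $\mu>0$ with $M^{\mathsf T}\mu<\Delta\mu$. Written out, this is

$$\sum_{o\ne o_l:\ j(o)=j(o_l)}a_o^+\mu_{i(o)}<a^-_{o_l}\mu_l,\qquad l=1,\dots,n_h.\tag{7}$$

In (7), distinctness of the variables need not be imposed. If $j(o_i)=j(o_l)$ with $i\ne l$, then (7) gives

$$a^-_{o_i}\mu_i>a^+_{o_l}\mu_l\ge a^-_{o_l}\mu_l>a^+_{o_i}\mu_i,$$

which is impossible. Hence a determining set with $n-n_h$ elements exists exactly when (7) holds for some $\mu>0$ and some unrestricted choice of one occurrence per equation. This is case (B) of Lemma 2 for the program (6), and (a) follows.

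(b) The pivots of a determining set with $n-n_h+q$ elements use all but $q$ equations. It suffices to apply (a) to each of the $\binom{n_h}{q}$ subsystems. Membership in NP follows from Lemma 2.

For hardness we reduce from the directed feedback vertex set problem [14]. Given a directed graph without loops, introduce for each vertex $j$ two variables and the equations

$$y_j-y_j'=0,\qquad y_j+\sum_{l\to j}(y_l+y_l')=0 .$$

Eliminating $y'$ leaves a matrix that equals the identity modulo two, so the system is nonsingular. All weights are one, and balanced vectors satisfy $u_j=u_j'$. For a set $K$ of variables, let $F$ be the set of vertices $j$ for which $y_j$ or $y_j'$ is in $K$.

If deleting $F$ leaves an acyclic graph, induction along a topological order shows that a balanced vector vanishing on $K$ is zero. Otherwise, let $Z$ be the set of vertices reachable from a cycle in the remaining graph. Put $u_j=u_j'=1$ on $Z$ and zero elsewhere. No equation has exactly one positive term, so $u$ is balanced. Thus $K$ is determining if and only if $F$ meets every cycle. □

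*Remark 3* Weights on all of $\boldsymbol d$ can be obtained by interval differentiation. If (6) is bounded for them, Proposition 1 guarantees second order on $\boldsymbol d$ for the computed partition, without the hypotheses of Theorem 2. Replacing $a_o^-$ by $\theta a_o^-$ and bisecting on $\theta\in(0,1)$ finds, to any accuracy, the square partition with the smallest ratio in (3).

## 6 The number of branch-and-bound nodes

When $P$ is not determining, it is natural to branch on dependent variables as well. This section quantifies how much that can achieve. Inequality constraints are taken to have been converted into equations with slack variables.

**Assumption 3** Problem (1) has only equations and bounds. It has a unique global minimizer $y^*$, at which the linear independence constraint qualification, strict complementarity and the second-order sufficient condition hold.

Let $A$ be the set of active bounds and $\lambda$ the multiplier of $H$. Put

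$$T=\{\xi: H'(y^*)\xi=0,\ \xi_A=0\},\qquad d=\dim T,$$

and let $\pi$ be the orthogonal projection onto $T$. The map $y\mapsto(\pi(y-y^*),H(y),y_A-y_A^*)$ has a local $C^2$ inverse $\Psi(\xi,b,v)$. Taylor expansion gives, for a suitable sign convention for $\lambda$ and some $\gamma>0$,

$$\Psi(\xi,b,v)=y^*+\xi+O(|\xi|^2+|b|+|v|),\tag{8}$$

$$f(\Psi(\xi,b,0))=f^*+\lambda\cdot b+O(|\xi|^2+|b|^2),\tag{9}$$

$$f(\Psi(\xi,b,v))\ge f^*+\gamma(|\xi|^2+|v|)-C|b|\quad\text{if }\Psi(\xi,b,v)\in\boldsymbol d.\tag{10}$$

In (10), the term $|\xi|^2$ comes from the second-order condition and the term $|v|$ from strict complementarity.

**Definition 6** A box $\boldsymbol y\subset\boldsymbol d$ *settles* a point $y\in\boldsymbol y$ if, after $k$ sweeps on $\boldsymbol y$, either $y\notin\boldsymbol e^k(y_P)$ or $\phi^k(y_P)\ge f^*-\varepsilon$. Let $N(\varepsilon,k)$ be the least number of boxes that together settle all points of $\boldsymbol d$.

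Consider a branch-and-bound run with tolerance $\varepsilon$, feasible incumbents and $k$ sweeps per node. Suppose it discards points only on the basis of $\boldsymbol e^k$ and $\phi^k$, by fathoming or by domain reduction. Then every point is settled at some node. The run therefore has at least $N(\varepsilon,k)$ nodes, whatever its branching rule.

For a set $S$ of variables, let $\operatorname{rk}S$ be the dimension of $\{\xi_S:\xi\in T\}$. Let $V_0$ be the set of variables occurring in $f$ and $V_i$ the set occurring in $H_i$. Put $I=\{0\}\cup\{i:\lambda_i\ne0\}$. With all weights taken at $y^*$, define

$$\begin{aligned}r_+&=\min\{\operatorname{rk}S:\ P\cup S\text{ is determining}\},\\ r_i&=\min\{\operatorname{rk}S:\ \text{each balanced vector vanishing on $P\cup S$ vanishes on }V_i\},\\ r_-&=\max_{i\in I}r_i .\end{aligned}$$

Clearly $0\le r_-\le r_+\le d$.

**Theorem 4** *Let Assumption 3 hold. There are $c,C>0$ such that the following holds for all sufficiently small $\varepsilon>0$.*

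(a) *Let $k\ge C\log(1/\varepsilon)$. With incumbent $f^*$, a bisection rule terminates after at most $C\varepsilon^{-r_+/2}$ nodes if $r_+\ge1$, and after at most $C\log(1/\varepsilon)$ nodes if $r_+=0$. If propagation is of second order on $\boldsymbol d$, the logarithmic bound is attained by branching on $p$ alone.*

(b) *Suppose the derivatives with respect to all occurrences in $H$ and $f$ are nonzero at $y^*$. Then, for every $k\ge1$,*

$$N(\varepsilon,k)\ge c\,k^{-r_-}\varepsilon^{-r_-/2}.$$

*Proof* (a) Let $S$ attain $r_+$. At level $\ell$, put $w=2^{-\ell}$ and divide side $j$ of $\boldsymbol d$ into $4^\ell$ equal parts if $j\in S$, and into $2^\ell$ parts otherwise. Call a cell *open* if $\inf_p\phi^k(p)<f^*-\varepsilon$. The rule bisects each open cell into its at most $4^n$ cells of the next level, so it suffices to count open cells.

By Lemma 4, an open cell contains a point with $|H(y)|\le Cw$ and $f(y)\le f^*+Cw$. By compactness and uniqueness of the minimizer, open cells approach $y^*$ as $w\to0$, uniformly in $\varepsilon$ and $k$. Beyond a fixed level they therefore lie in a box on which $P\cup S$ is determining and (8)–(10) hold.

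Apply Proposition 1 there, with $K=P\cup S$ and $\eta\le Cw^2$. The assumption on $k$ allows us to take $\theta^{k-1}\le\varepsilon^2$. At levels with $w\ge\varepsilon$, Lemma 4 then gives a point $y=\Psi(\xi,b,v)$ in each open cell with

$$|b|\le Cw^2,\qquad f(y)\le f^*-\varepsilon+Cw^2 .$$

By (10), we have $|\xi|\le Cw$, $|v|\le Cw^2$ and $\varepsilon\le Cw^2$. The last inequality shows that the process ends at a level with $w\ge c\sqrt\varepsilon\ge\varepsilon$.

By (8), $y=y^*+\xi+O(w^2)$. Thus $y_S$ lies within $Cw^2$ of an $r_+$-dimensional ball of radius $Cw$, and the other coordinates lie within $Cw$ of those of $y^*$. At most $Cw^{-r_+}$ cells of the level contain such a point. Summing over the levels proves the two bounds.

If propagation is of second order on $\boldsymbol d$, divide only the sides in $P$, each into $2^\ell$ parts, and use (5) in place of Proposition 1. The same argument leaves a bounded number of open cells at each level.

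(b) Fix $i\in I$ with $r_i=r_-$. Since $N\ge1$, we may assume $r_i\ge1$ and $k\le c_0\varepsilon^{-1/2}$, for a constant $c_0$ chosen below.

If $i=0$, put $b=0$. Otherwise, let $b$ have the single nonzero entry $b_i=-\Lambda\varepsilon/\lambda_i$. Consider the points

$$y=\Psi(\xi,b,0),\qquad \xi\in T,\quad|\xi|\le\sqrt\varepsilon .$$

They lie in $\boldsymbol d$ for small $\varepsilon$. By (9), they satisfy $f(y)\le f^*+C\varepsilon$ if $i=0$. If $i\ne0$, we fix $\Lambda$ so large that $f(y)<f^*-\varepsilon$.

Suppose $\boldsymbol y$ settles one of these points $y$. Put $\delta=\Lambda'k\varepsilon$, and let $S$ be the set of $j$ for which $y_j$ is within $\delta$ of an endpoint of $\boldsymbol y_j$. We claim that $\operatorname{rk}S\ge r_i$ if the constant $\Lambda'$ is large and $c_0$ is small.

Otherwise there is a balanced $u$ with $|u|=1$ that vanishes on $P\cup S$ but not on $V_i$. Fix one such vector for each of the finitely many sets $S$, so that all constants are uniform. The initial enclosures at $p=y_P$ contain $\boldsymbol q(y,\delta)$. If $y$ violates an equation, it is equation $i$, which contains a variable from the support of $u$.

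Provided that $\Lambda'c_0\le1$, we have $\delta\le\sqrt\varepsilon$, and Lemma 5 applies with $\bar y=y^*$ and $\sigma=C\sqrt\varepsilon$. Over $k$ sweeps the radius decreases by at most

$$Ck\big(\sqrt\varepsilon\,\delta+\Lambda\varepsilon\big)\le C\big(c_0+\Lambda/\Lambda'\big)\delta\le\delta/2,$$

where $\Lambda'$ is chosen first and $c_0$ afterwards. Hence $\boldsymbol e^k(y_P)\supset\boldsymbol q(y,\delta/2)$.

If $i\ne0$, validity gives $\phi^k(y_P)\le f(y)<f^*-\varepsilon$. If $i=0$, take an occurrence in $f$ of a variable with $u_j>0$, and move it by $\delta u_j/2$ in the direction of descent. The forward enclosure of $f$ contains the value on this tuple. For large $\Lambda'$ this gives

$$\phi^k(y_P)\le f^*+C\varepsilon-c\delta<f^*-\varepsilon .$$

In both cases $y$ is not settled, which proves the claim.

By the claim and (8), the vectors $\xi$ whose points are settled by a given box lie in at most $3^n$ sets of the form

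$$\{\xi\in T:\ |\xi|\le\sqrt\varepsilon,\ \ |y_j^*+\xi_j-\zeta_j|\le C\delta\ \ (j\in S)\},$$

where $\operatorname{rk}S\ge r_i$ and each $\zeta_j$ is an endpoint of side $j$ of the box. Each set has $d$-dimensional volume at most $C\delta^{r_i}\varepsilon^{(d-r_i)/2}$. Together, the sets from all boxes must cover a ball of volume $c\varepsilon^{d/2}$. Therefore $N(\varepsilon,k)\ge c(\sqrt\varepsilon/\delta)^{r_i}$, which is the assertion. □

**Corollary 1** *Assume the hypotheses of Theorem 4(b), and let $C\log(1/\varepsilon)\le k\le\varepsilon^{-o(1)}$.*

(a) *Suppose $P\cup V_i$ is determining at $y^*$ for some $i\in I$. This holds, for example, if every dependent variable other than the slacks occurs in $f$. Then $r_-=r_+$ and*

$$N(\varepsilon,k)=\varepsilon^{-r_+/2+o(1)} .$$

(b) *Suppose only that $P\cup\bigcup_{i\in I}V_i$ is determining at $y^*$. Then $N(\varepsilon,k)=O(\log(1/\varepsilon))$ if $r_+=0$, and $N(\varepsilon,k)\ge\varepsilon^{-1/2+o(1)}$ otherwise.*

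*Proof* In (a), a balanced vector that vanishes on $P$ and $V_i$ is zero. Hence $r_i=r_+$.

In (b), let $S_0$ be the set of coordinates that vanish on $T$. It contains every set of rank zero. If $r_-=0$, a balanced vector vanishing on $P\cup S_0$ vanishes on all $V_i$ with $i\in I$, and is therefore zero. Thus $r_-=0$ implies $r_+=0$. Both statements now follow from Theorem 4. □

The condition $r_+=0$ says that $P\cup S_0$ is determining, so it can be tested at $y^*$ by one linear program.

*Remark 4* For $\xi\in T$, the vector of moduli $(|\xi_j|)_j$ is balanced by the triangle inequality. Hence a determining set has rank $d$, and $r_+\ge d-|P|$. For $P=\emptyset$, which is interval propagation, $r_+=d$. Under the hypothesis of Corollary 1(a), no branching rule can then improve on the exponent $d/2$ predicted by cluster analysis for first-order bounds. At the other extreme, where all variables are independent, $r_+=0$.

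## 7 Illustrative examples

*Example 1* Consider $z^2+zp+4=0$ on $[-0.8,-0.3]\times[6,9]$, from [24, Example 1]. The occurrence of $z$ in the square has weight at most $1.6$, and the occurrence in the product has weight at least $6$. By Proposition 1, propagation is of second order on the whole box. By Remark 2, no fixed number of sweeps from this box closes the gap.

*Example 2* The system

$$z_1+z_2+z_3-p=0,\qquad z_1+z_2-z_3=0,\qquad z_1-z_2+z_3=0$$

has a unique solution for each $p$. The vector that is one on $z$ and zero on $p$ satisfies (4) strictly, so $P$ is deficient. Propagation cannot shrink a cube centered at the solution.

*Example 3* For

$$y_1+y_2+3y_3=0,\qquad y_1-y_2+y_3=0,$$

all three square partitions are structurally and numerically nonsingular. Neither test suggested in [24, Sect. 6.3] distinguishes between them. Program (6) has the solution $\mu=(2,3)$. Its active constraints assign $y_3$ to the first equation, and $y_1$ or $y_2$ to the second. Thus $p=y_1$ and $p=y_2$ give second order. The choice $p=y_3$ does not, because $(1,1,0)$ is balanced.

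*Example 4* The marginal case cannot be omitted from Theorem 2. Consider $z+\sinh z-p=0$ on $[-1,1]^2$. For fixed $p$, the map $z\mapsto\operatorname{arsinh}(p-z)$ strictly shortens every nondegenerate interval, so the widths tend to zero. At the origin, however, both occurrences of $z$ have weight one. By Theorem 1(b), the gap there is at least $c/k$, and (5) fails.

*Example 5* Every exponent in Corollary 1(a) occurs. Let $0\le r\le d$, take independent variables $p_1,\dots,p_d$, and restrict all variables to $[-1/2,1/2]$. For $l\le r$, impose $z_l+z_l'-p_l=0$ and $z_l-z_l'=0$. Minimize

$$\sum_{l\le r}\big[(z_l+1)^2+(z_l'-1)^2\big]+\sum_{l>r}\big[(p_l+1)^2+(p_l-1)^2\big].$$

All hypotheses hold at the origin. The set $P\cup S$ is determining exactly when $S$ contains $z_l$ or $z_l'$ for each $l\le r$. Hence $r_-=r_+=r$, although the problem is convex and $X$ is single-valued and linear.

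## 8 Conclusion

For smooth expression trees, the behavior of reverse McCormick propagation is governed by whether the independent variables are determining. Where they are, logarithmically many sweeps give second-order relaxations locally. Where they are deficient at an ordinary point, the iteration stalls. Under the hypotheses of Theorem 2, convergence and second-order convergence on the original box are the same property. A determining square partition, when one exists, is found by one linear program. Under the hypotheses of Corollary 1, a poor partition has a polynomial cost in $1/\varepsilon$ that no branching rule can avoid.

Some cases are not resolved. At marginal ordinary points, only a lower bound on the rate is proved. The negative results exclude vanishing occurrence derivatives, and hence complementarity constraints. When $r_-<r_+$, Theorem 4 only brackets the optimal exponent.
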